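# A Statistical–Computational Gap in Kernel-Spectral Embedding of Noisy Manifolds: An Isometric Embedding Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-spectral embedding represents noisy samples from a manifold by the leading eigenvectors of a kernel matrix with a percentile bandwidth. Ding and Ma proved that it approaches its noiseless version when the total noise energy is small. We determine how well any procedure can do, for Gaussian noise of level $\sigma$ and an arbitrary isometric embedding of a fixed $m$-dimensional manifold in $\mathbb R^p$. We find the minimax rate up to logarithms, for every fixed eigenvector and for both smooth and rough kernels. This identifies exactly when the bound of Ding and Ma is optimal. For the Gaussian kernel, the nonparametric term of the rate is $(\sigma^4p/n)^{2/(m+4)}$. When $p\gtrsim n$, a correction based on principal components attains the same formula with $(\sigma^4p/n)^{1/(m+2)}$ in its place. Under the $k$-part bipartite planted clique conjecture, no polynomial-time method improves on this slower rate by a power of $n$.

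## 1. Introduction

Large data sets in genomics, imaging and other fields are often modeled as noisy samples from a low-dimensional manifold. Eigenvectors of kernel matrices are a standard way to display such structure. Upper bounds on the effect of high-dimensional noise are known for particular algorithms. They do not tell us whether a poor embedding is caused by the algorithm, by the cost of computation, or by a lack of information.

We study this question in the model of Ding and Ma [4]:
$$
\mathbf y_i=\mathbf x_i+\mathbf z_i\in\mathbb R^p,\qquad \mathbf x_i=\iota(t_i),\qquad 1\le i\le n. \tag{1}
$$
Here the $t_i$ are sampled from an $m$-dimensional Riemannian manifold $\mathcal M$, the map $\iota$ is an unknown isometric embedding, and the noise has variance of order $\sigma^2$ in each coordinate. The problem is scale invariant, so we keep the size of the manifold fixed.

For a symmetric nonnegative array $d=(d_{ij})$ with zero diagonal, let $h(d)$ be the $\lceil\omega\binom n2\rceil$-th smallest entry above the diagonal, where $\omega\in(0,1)$ is fixed. Put
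$$
\mathbf K(d)=\Big(f\big(\sqrt{d_{ij}/h(d)}\big)\Big)_{i,j\le n},
$$
with $\mathbf K(d)=0$ if $h(d)=0$. The targets are $\mathbf K^*=\mathbf K(d^*)$, where $d^*_{ij}=\|\mathbf x_i-\mathbf x_j\|^2$, and its eigenvectors.

The algorithm of [4] uses the observed squared distances in place of $d^*$. When $\sigma^2p\to0$, the error bound proved there for $n^{-1}\mathbf K^*$ is
$$
\psi_n^\xi,\qquad \psi_n=\sigma+\sigma^2p, \tag{2}
$$
up to arbitrarily small powers of $n$. The exponent $\xi$ is $1$ for the Gaussian kernel and $1/2$ for the Laplacian kernel. The analysis allows any $\iota$, with an appeal to Nash's theorem, and replaces the manifold by a spiked covariance model in which $m$ plays no role. We determine what is lost in that replacement and how much of it an efficient method can recover.

### 1.1 Some Related Works

Kernel matrices of signal-plus-noise data were analyzed in [6, 5, 4]. Landa and Cheng [13] and Li, Kluger and Landa [14] correct the observed distances by estimating the noise magnitudes, which they allow to be heterogeneous. The method of [14] uses matched near neighbors and has upper bounds that depend on the intrinsic dimension. Each of its estimates combines three observed distances, and in our model a single such distance fluctuates by $\sigma^2\sqrt p$. Hu, Ding and Kang [11] reach low signal-to-noise ratios when the linear span has fixed dimension and is compressible in a known basis. Principal components as a first step in manifold learning are studied in [20]. In the different model of independently perturbed intrinsic distances, averaging over small clusters is used in [8, 12].

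The closest antecedent of our gap is in clustering. For a mixture of $N$ Gaussians with $p\ge n$, the squared separation needed for recovery is, up to logarithms, $\sigma^2\sqrt{pN/n}$ with unlimited computation. For low-degree polynomials it is $\sigma^2\min\{N\sqrt{p/n},\sqrt p\}$. See Even, Giraud and Verzelen [7], and earlier [1]. Our two exponents arise from balancing these thresholds against $N^{-2/m}$, much as for smooth graphons in [15]. The clustering theorems do not give our results. A manifold has no separated clusters, we control every pairwise distance, and our hardness result covers all polynomial-time algorithms. For the last point we use reduction tools from [16, 3, 2].

### 1.2 Overview of Main Results and Contributions

Write $b=\sigma^2\sqrt{p/n}$, and define
$$
\begin{aligned}
\psi^{\rm stat}&=\sigma+\Big[\sigma^2+\min\{\sigma^2p,\;n^{-4/m}\}+\min\{\sigma^2\sqrt p,\;b^{4/(m+4)}\}\Big]^\xi,\\
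\psi^{\rm poly}&=\sigma+\Big[\sigma^2+\min\{\sigma^2p,\;n^{-4/m}\}+\min\{\sigma^2\sqrt p,\;b^{2/(m+2)}\}\Big]^\xi .
\end{aligned}\tag{3}
$$

- The minimax rate is $\psi^{\rm stat}$, up to logarithms (Theorem 1). The upper bound holds for all entries of the kernel matrix at once, while the lower bound already holds for any one fixed eigenvector.
- For $p\gtrsim n$, the rate $\psi^{\rm poly}$ is attained in polynomial time (Theorem 2). It tends to zero whenever $b$ does, even if $\sigma^2p$ is a large power of $n$.
- An efficient estimator that improves $\psi^{\rm poly}$ by a power of $n$ would refute a planted clique conjecture of Brennan and Bresler (Theorem 3).

To our knowledge, neither rate was previously known for this model.

### 1.3 Organization and Notation

Section 2 describes the estimators, Section 3 states the theorems, and Section 4 gives examples. The appendices contain the proofs and further discussion.

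Put $L=\log^2n$. An event holds *with high probability* if its complement has probability $O(n^{-D})$ for every $D$, uniformly over the model. Constants $c,C>0$ may depend on everything held fixed in Section 3.1, and $n$ is always large. The matrices $\mathbf X,\mathbf Y,\mathbf Z$ have rows $\mathbf x_i,\mathbf y_i,\mathbf z_i$. For $S\subset[n]$, let $w_S=\mathbf 1_S/|S|$, $\bar{\mathbf x}_S=\mathbf X^\top w_S$ and $\bar{\mathbf y}_S=\mathbf Y^\top w_S$. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$.

## 2. Kernel-Spectral Embedding with Corrected Distances

### 2.1 The Embedding Algorithm

We estimate $\|\mathbf z_i-\mathbf z_j\|^2$ by the part of $\mathbf y_i-\mathbf y_j$ that the other samples fail to explain.

**Algorithm 1.** The inputs are the data, $f,\omega,m,\sigma$, and an integer $1\le N\le n/L^2$.

**1. Sample splitting.** Divide $[n]$ into three nearly equal folds. For each pair $i<j$, use a fold $I$ containing neither index. Let $I_0$ be half of $I$, and divide the rest into nearly equal batches $I_1,\dots,I_T$, where $T=\lceil\log_2n\rceil$. Set
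$$
\hat\tau=\tfrac12\min_{l\ne l'\in I_0}\|\mathbf y_l-\mathbf y_{l'}\|^2,\qquad 
\hat D(\mathbf y,w)=\|\mathbf y-\mathbf Y^\top w\|^2-\hat\tau\|w\|^2 .
$$

**2. Noise correction.** Compute $\hat\nu_{ij}$ by one of four rules.

(a) *No correction:* $\hat\nu_{ij}=0$.

(b) *Constant correction:* $\hat\nu_{ij}=2\hat\tau$.

(c) *Codebook correction.* Put
$$
q=\lfloor n/(NL)\rfloor,\qquad \epsilon=L^3(\sigma^2+b\sqrt N+N^{-2/m}),\qquad \Lambda_s=(12s+2)^2+2 .
$$
Call $S$ *admissible* if $q\le|S|\le2q$. Start from $\mathcal B_1=\{w_S\}$ for a fixed admissible $S\subset I_0$. For $s=1,\dots,T$, choose a family $\mathcal F$ of disjoint admissible subsets of $I_s$, possibly empty, that minimizes
$$
\sum_{S\in\mathcal F}\Big(\sum_{l\in S}\|\mathbf y_l-\bar{\mathbf y}_S\|^2+\hat\tau+\Lambda_s\epsilon|S|\Big)
+\sum_{l\in I_s\setminus\bigcup\mathcal F}\ \min_{w\in\mathcal B_s}\hat D(\mathbf y_l,w). \tag{4}
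$$
Set $\mathcal B_{s+1}=\mathcal B_s\cup\{w_S:S\in\mathcal F\}$. After the last round, let
$$
\hat\nu_{ij}=\min_{w,w'\in\mathcal B_{T+1}}\hat D(\mathbf y_i-\mathbf y_j,w-w').
$$

(d) *Spectral correction.* Put $\epsilon=L^2(bN+N^{-2/m})$ and $\lambda=n\epsilon/N$. Let $H$ be the space of vectors supported on $I$ with zero sum. Let $H_N\subset H$ be spanned by the top $2N$ eigenvectors of the quadratic form $\|\mathbf Y^\top w\|^2$ on $H$. Set
$$
\hat\nu_{ij}=\inf_{w\in H_N}\big\{\hat D(\mathbf y_i-\mathbf y_j,w)+\lambda\|w\|^2\big\},
$$
or zero if the infimum is not finite.

**3. Spectral embedding.** Put $\hat d_{ij}=(\|\mathbf y_i-\mathbf y_j\|^2-\hat\nu_{ij})_+$. Return $\hat{\mathbf K}=\mathbf K(\hat d)$ and its eigenvectors.

### 2.2 Comparison with Existing Methods

Rule (a) is the algorithm of [4]. Rule (b) reads the noise energy from a close pair, an idea also present in [14]. Rule (d) is a reweighted principal component analysis. These three run in polynomial time.

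Rule (c) requires a combinatorial search. It is a penalized form of $k$-means, repeated on fresh batches. One round controls only the average distortion, whereas the repeated rounds cover every point of the manifold. Halving the uncovered mass in each round is reminiscent of successive sampling for $k$-median [17]. Here, however, the noisy distances do not reveal which points are uncovered.

## 3. Theoretical Properties: Statistical and Computational Limits

### 3.1 Manifold Model and Loss

**Assumption 1.** $\mathcal M$ is a fixed smooth, compact, connected Riemannian manifold without boundary, of dimension $m\ge1$. The $t_i$ are i.i.d. from a fixed law $\mathsf P$ with smooth positive density. The map $\iota:\mathcal M\to\mathbb R^p$ is any smooth isometric embedding such that
$$
\mathsf P\otimes\mathsf P\{\|\iota(t)-\iota(t')\|^2<h_0\}\le\omega/2, \tag{5}
$$
where $h_0>0$ is fixed. The $\mathbf z_i$ are i.i.d. $\mathcal N(0,\varsigma^2\mathbf I_p)$, independent of the $t_i$, with $\varsigma\in[\sigma/2,\sigma]$ unknown. Finally,
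$$
p\asymp n^\eta,\qquad \sigma^2\asymp n^{-\alpha},\qquad \eta>0,\qquad \alpha>\max\{0,(\eta-1)/2\}.
$$

Condition (5) keeps the signal energy and the noiseless bandwidth of order one. The condition on $\alpha$ says that $\sigma\to0$ and $b\to0$. As in [4], neither the linear span nor the extrinsic curvature of $\iota(\mathcal M)$ is restricted. We omit the independence of signal coordinates in Assumption 2 of [4]. It makes the support a product set, and so excludes even a circle.

**Assumption 2.** The function $g(s)=f(\sqrt s)$ is positive and continuous on $[0,\infty)$. It is continuously differentiable with $g'<0$ on $(0,\infty)$. For some $\xi\in(0,1]$ and $\kappa>0$, we have $s^{1-\xi}g'(s)\to-\kappa\xi$ as $s\downarrow0$.

Thus $g(0)-g(s)\sim\kappa s^\xi$. Gaussian and rational quadratic kernels have $\xi=1$, and Laplacian kernels have $\xi=1/2$, in agreement with (2).

Fix $k\ge1$. Let $\mu_1\ge\mu_2\ge\cdots$ and $\mathbf v_1,\mathbf v_2,\dots$ be the eigenvalues and unit eigenvectors of $n^{-1}\mathbf K^*$. Put $\mathsf r_k=\min\{\mu_{k-1}-\mu_k,\mu_k-\mu_{k+1}\}$, with $\mu_0=\infty$. For a possibly randomized unit-vector estimator $\hat{\mathbf v}$, define
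$$
\mathcal L(\hat{\mathbf v})=\mathsf r_k\min_\pm\|\hat{\mathbf v}\pm\mathbf v_k\|,\qquad 
\mathcal R(\hat{\mathbf v})=\sup_{\iota,\varsigma}\mathbb E\,\mathcal L(\hat{\mathbf v}).
$$
The factor $\mathsf r_k$ prevents a lower bound from being obtained merely by closing the eigengap. If $\hat{\mathbf v}$ is the $k$-th eigenvector of a symmetric matrix $\hat{\mathbf K}$, the Davis–Kahan inequality [21, Corollary 1] gives
$$
\mathcal L(\hat{\mathbf v})\le 3n^{-1}\|\hat{\mathbf K}-\mathbf K^*\|\le3\|\hat{\mathbf K}-\mathbf K^*\|_{\max}. \tag{6}
$$
Our upper bounds hold for every $h_0$. For the lower bounds, $h_0$ is sufficiently small in terms of $\mathcal M,\mathsf P,f,\omega,k$.

### 3.2 The Minimax Rate

**Theorem 1.** *Under Assumptions 1 and 2, every estimator satisfies*
$$
\mathcal R(\hat{\mathbf v})\ge c\,\psi^{\rm stat}.
$$
*Conversely, Algorithm 1 with a suitable rule and $N$, chosen from $(n,p,m,\sigma)$, satisfies*
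$$
\|\hat{\mathbf K}-\mathbf K^*\|_{\max}\le L^C\psi^{\rm stat}
$$
*with high probability. Its $k$-th eigenvector has $\mathcal R(\hat{\mathbf v})\le L^C\psi^{\rm stat}$.*

By (6), the same rate is minimax, up to logarithms, for $n^{-1}\mathbf K^*$ in operator norm and for $\mathbf K^*$ entrywise.

Comparing (2) and (3) shows when the bound of [4] cannot be improved:
$$
\psi_n^\xi\asymp\psi^{\rm stat}\iff
\begin{cases}\sigma^2p\lesssim\max\{\sigma,n^{-4/m}\},&\xi=1,\\[2pt]
\sigma\lesssim\sigma^2p\lesssim n^{-4/m},&\xi<1.\end{cases}
$$
Everywhere else it can be improved by a power of $n$.

### 3.3 The Polynomial-Time Rate

We use the real-number model of computation, with exact Gaussian sampling and standard matrix factorizations. Sampling from $\mathsf P$ and evaluating a fixed function have unit cost.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\eta\ge1$. Using only rules (a), (b) and (d), Algorithm 1 runs in polynomial time and satisfies the upper bounds of Theorem 1 with $\psi^{\rm poly}$ in place of $\psi^{\rm stat}$.*

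The *$k$-part bipartite planted clique problem* concerns an $n_0\times p_0$ binary matrix whose rows are divided into $k_0$ known groups of equal size. Under $\mathsf H_0$, the entries are independent fair bits. Under $\mathsf H_1$, one row is chosen uniformly from each group, $k_1$ columns are chosen uniformly, and the resulting submatrix is set to one. The following is part of Conjecture 2.3 in [2].

**Conjecture (Brennan–Bresler).** *If $n_0$ and $p_0$ are polynomially related, $k_0=o(\sqrt{n_0})$ and $k_1=o(\sqrt{p_0})$, then no randomized polynomial-time test has both error probabilities tending to zero.*

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $\eta\ge1$. If a randomized polynomial-time estimator satisfies $\mathcal R(\hat{\mathbf v})\le n^{-\upsilon}\psi^{\rm poly}$ for some $\upsilon>0$ and all large $n$, then the conjecture is false.*

Under the conjecture, therefore, the nonlinear structure of the manifold carries information that no efficient method can use in the worst case. In polynomial time, a linear denoising step already gives the optimal exponent.

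### 3.4 Proof Strategy and Novelty

Divide $\mathcal M$ into $N$ cells, each of squared diameter about $N^{-2/m}$. If the cells were known, averaging within them would give inner products with error $b\sqrt N$. Using $N$ principal components of the whole sample costs $bN$. Balancing each cost with $N^{-2/m}$ gives the two exponents in (3). The main step in the upper bound is to match the first cost without knowing the cells, uniformly over all points.

For the lower bounds, the flexibility of isometric embeddings lets us work with any strictly contracting map. We collapse most of $\mathcal M$ onto the vertices of a simplex, which fixes the percentile bandwidth and opens an eigengap. At one vertex we attach $N$ short segments in random directions. An accurate eigenvector reveals which samples lie at their tips.

For Theorem 3, we build one segment from a planted clique instance and simulate the other $N-1$. By symmetry, the estimator is as accurate on that segment as on the rest. Its output reduces the number of candidate rows enough for a spectral test to succeed.

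## 4. Examples

The table lists the rates with subpolynomial factors omitted. The first two rows use the scaling of the simulations in [4], for a curve and a surface. The gap is therefore present inside the regime studied there.

| Kernel | $m$ | $p$ | $\sigma^2$ | Bound (2) | $\psi^{\rm poly}$ | $\psi^{\rm stat}$ |
|---|---|---|---|---|---|---|
| Laplacian | 1 | $n$ | $n^{-4/3}$ | $n^{-1/6}$ | $n^{-4/9}$ | $n^{-8/15}$ |
| Laplacian | 2 | $n$ | $n^{-4/3}$ | $n^{-1/6}$ | $n^{-5/12}$ | $n^{-4/9}$ |
| Gaussian | 4 | $n$ | $n^{-1/2}$ | not applicable | $n^{-1/6}$ | $n^{-1/4}$ |
| Gaussian | 1 | $n^3$ | $n^{-3/2}$ | not applicable | $n^{-1/3}$ | $n^{-2/5}$ |
| Gaussian | 6 | $n$ | $n^{-7/4}$ | $n^{-3/4}$ | $n^{-3/4}$ | $n^{-3/4}$ |

## Appendix A. Preliminary Results

### A.1 Geometric Tools

We use the approximation form of Nash's embedding theorem [18]; see Gromov [9, §3.1.7] and Günther [10].

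**Embedding theorem.** *If $p\ge p_*(m)$, every smooth map $\mathcal M\to\mathbb R^p$ with Lipschitz constant less than one is a uniform limit of smooth isometric embeddings.*

**Lemma 1.** *For every integer $N\ge1$, there is a partition of $\mathcal M$ into at most $N$ cells, each of diameter at most $CN^{-1/m}$ and mass at least $1/N$.*

*Proof.* A ball of radius $\rho$ has mass at least $\min\{1,c\rho^m\}$. Take the Voronoi cells of a maximal $C_0N^{-1/m}$-separated set, with $C_0$ large. ∎

### A.2 Concentration Inequalities

We use the following standard facts; see, for example, [19]. For $\mathbf a\sim\mathcal N(0,\mathbf I_d)$ and fixed $\mathbf x$, each of
$$
|\langle\mathbf a,\mathbf x\rangle|\le\sqrt u\,\|\mathbf x\|,\qquad \big|\|\mathbf a\|^2-d\big|\le2\sqrt{du}+2u
$$
fails with probability at most $2e^{-u/2}$. A standard Gaussian $d_1\times d_2$ matrix $\mathbf G$ satisfies $\|\mathbf G\|\le\sqrt{d_1}+\sqrt{d_2}+\sqrt u$ with probability at least $1-e^{-u/2}$. It satisfies $\|\mathbf G\mathbf G^\top-d_2\mathbf I\|\le C(\sqrt{d_1d_2}+d_1)$ with probability at least $1-2e^{-d_1}$.

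In particular, with high probability, for all $i\ne j$,
$$
|\langle\mathbf x_i-\mathbf x_j,\mathbf z_i-\mathbf z_j\rangle|\le\sigma\sqrt{Ld^*_{ij}},\qquad 
\big|\|\mathbf z_i-\mathbf z_j\|^2-2\varsigma^2p\big|\le C\sigma^2\sqrt{pL}. \tag{7}
$$

### A.3 From Distances to Kernel Matrices

**Lemma 2.** *Suppose $\max d_{ij}\le C$, $h(d)\ge c$, and $|d'_{ij}-d_{ij}|\le\epsilon+\varrho\sqrt{d_{ij}}$ for all $i,j$, where $\epsilon,\varrho\to0$. Then*
$$
\|\mathbf K(d')-\mathbf K(d)\|_{\max}\le C\{\varrho+(\varrho^2+\epsilon)^\xi\}.
$$

*Proof.* Order statistics are 1-Lipschitz in the maximum norm, so $|h(d')-h(d)|\le C(\epsilon+\varrho)$. The bounded numbers $s=d_{ij}/h(d)$ and $s'=d'_{ij}/h(d')$ therefore satisfy $|s'-s|\le C(\epsilon+\varrho\sqrt s)$.

On bounded intervals, $|g'(s)|\le Cs^{\xi-1}$ and $g$ is $\xi$-Hölder. The Hölder bound settles the case $s\le C_1(\epsilon+\varrho^2)$. In the other case, taking $C_1$ large gives $|s'-s|\le s/2$, and hence
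$$
|g(s')-g(s)|\le Cs^{\xi-1}(\epsilon+\varrho\sqrt s)\le C(\epsilon^\xi+\varrho+\varrho^{2\xi}).\qquad∎
$$

## Appendix B. Proof of Main Theoretical Results

### B.1 Upper Bounds in Theorems 1 and 2

**Proposition 1.** *With high probability, $\max_{i<j}\big|\hat\nu_{ij}-\|\mathbf z_i-\mathbf z_j\|^2\big|$ is at most $L^C$ times*

- *$\sigma^2p$ for rule (a);*
- *$\sigma^2\sqrt p+n^{-4/m}$ for rule (b);*
- *$\sigma^2+b\sqrt N+N^{-2/m}$ for rule (c);*
- *$bN+N^{-2/m}$ for rule (d), provided $\eta\ge1$.*

**Rules (a) and (b).** The first claim follows from (7). For the second, apply Lemma 1 with $N'=\lfloor n^2/L\rfloor$. By Maclaurin's inequality, the probability that all points indexed by $I_0$ lie in different cells is at most $\exp\{-\binom{|I_0|}2/N'\}\le e^{-cL}$. So some pair in $I_0$ has $d^*_{ij}\le C(L/n^2)^{2/m}$. Combining (7) with $2\sigma\sqrt{Ld^*_{ij}}\le d^*_{ij}+\sigma^2L$ gives
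$$
|\hat\tau-\varsigma^2p|\le C\{\sigma^2\sqrt{pL}+(L/n^2)^{2/m}\}. \tag{8}
$$
Together with (7), this proves the claim for rule (b).

**A common decomposition.** From now on use the cells of Lemma 1 for $N$. Each cell is expected to contain at least $n/(7TN)\ge L$ points of each of $I_0,\dots,I_T$. With high probability, all these counts lie between $2/3$ and $4/3$ times their means, and in particular are at least $q$. Condition on such $t_1,\dots,t_n$.

Let $\mathbf y=\mathbf x+\mathbf z$ be one observation or the difference of two, and write $\tilde{\mathbf x}=\mathbf x-\mathbf X^\top w$. Then
$$
\begin{aligned}
\hat D(\mathbf y,w)&=\|\mathbf z\|^2+\|\tilde{\mathbf x}\|^2+\mathcal E,\\
\mathcal E&=2\langle\tilde{\mathbf x},\mathbf z\rangle-2\langle\tilde{\mathbf x},\mathbf Z^\top w\rangle-2\langle\mathbf z,\mathbf Z^\top w\rangle+\|\mathbf Z^\top w\|^2-\hat\tau\|w\|^2 .
\end{aligned}\tag{9}
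$$

**Rule (c): noise bounds.** There are at most $n^{5q}$ vectors $w$ of the form $w_S$ or $w_S-w_{S'}$ with $S,S'$ admissible, and each has $\|w\|^2\le2/q$. Put $V_S=\sum_{l\in S}\|\mathbf x_l-\bar{\mathbf x}_S\|^2$. Apply Section A.2 with $u=qL$ and take a union bound. With high probability, for all such $w,S$ and all choices of $\mathbf x$,
$$
\big|\|\mathbf Z^\top w\|^2-\varsigma^2p\|w\|^2\big|\le C\sigma^2(\sqrt{pL/q}+L),
$$
$$
|\langle\tilde{\mathbf x},\mathbf Z^\top w\rangle|\le C\sigma\sqrt L\,\|\tilde{\mathbf x}\|,\qquad
\Big|\sum_{l\in S}\langle\mathbf x_l-\bar{\mathbf x}_S,\mathbf z_l\rangle\Big|\le\sigma\sqrt{qLV_S}.
$$

The algorithm evaluates $\hat D$ at polynomially many pairs $(\mathbf y,w)$. In each, $\mathbf z$ is independent of $(w,\mathbf Z^\top w)$ by sample splitting. For these pairs we also have, with high probability,
$$
|\langle\tilde{\mathbf x},\mathbf z\rangle|\le\sigma\sqrt L\,\|\tilde{\mathbf x}\|,\qquad 
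|\langle\mathbf z,\mathbf Z^\top w\rangle|\le\sigma\sqrt L\,\|\mathbf Z^\top w\|\le C\sigma^2(\sqrt{pL/q}+L).
$$
The quantities $\sigma^2\sqrt{pL/q}$, $\sigma^2L^2$ and $|\hat\tau-\varsigma^2p|/q$ are all $O(\epsilon/L)$. The arithmetic–geometric mean inequality therefore gives, for the evaluated pairs,
$$
|\mathcal E|\le\|\tilde{\mathbf x}\|^2/L+\epsilon. \tag{10}
$$
Expanding the sum of squares gives, in the same way, for every admissible $S$,
$$
\Big|\sum_{l\in S}\|\mathbf y_l-\bar{\mathbf y}_S\|^2+\hat\tau-\sum_{l\in S}\|\mathbf z_l\|^2-V_S\Big|\le V_S/L+|S|\epsilon. \tag{11}
$$

**Rule (c): the codebook covers the manifold.** Let $R_s(t)=\min_{w\in\mathcal B_s}\|\iota(t)-\mathbf X^\top w\|$. Let $U_s$ be the union of those cells on which $R_s>12s\sqrt\epsilon$ everywhere. Then $U_{s+1}\subset U_s$. Cells have diameter at most $\sqrt\epsilon$, so $R_s\le(12s+1)\sqrt\epsilon$ outside $U_s$. We claim that
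$$
\mathsf P(U_{s+1})\le\tfrac12\mathsf P(U_s). \tag{12}
$$

Let $\mathcal J$ and $\mathcal J'$ be the indices of $I_s$ whose points lie in $U_s$ and $U_{s+1}$, respectively. Let $\hat{\mathcal F}$ minimize (4), and let $\hat{\mathcal J}$ be its union. As a competitor, partition $\mathcal J$ into admissible sets, each within one cell. This is possible because every cell contains at least $q$ points of $I_s$.

The two costs have identical terms outside $\mathcal J\cup\hat{\mathcal J}$. Remove those terms, subtract $\|\mathbf z_l\|^2$ for each remaining index $l$, and divide by $\epsilon$. We now apply (10) and (11), noting that $u^2/L\le u$ for $1\le u\le12(T+1)$.

For the competitor, the cost is at most $\Lambda_s+3$ per index in $\mathcal J$. It is at most $(12s+2)^2+1=\Lambda_s-1$ per index in $\hat{\mathcal J}\setminus\mathcal J$.

For $\hat{\mathcal F}$, the cost is bounded below by the sum of the terms
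$$
\begin{cases}
(1-L^{-1})R_{s+1}(t_l)^2/\epsilon+\Lambda_s-1,&l\in\hat{\mathcal J},\\
(1-L^{-1})R_s(t_l)^2/\epsilon-1,&l\in\mathcal J\setminus\hat{\mathcal J}.
\end{cases}
$$
These terms are at least $\Lambda_s-1$ on $\hat{\mathcal J}\setminus\mathcal J$ and at least $(12s-1)^2-1$ on $\mathcal J$. Since $R_s\ge R_{s+1}$, they are at least $(12s+11)^2-1$ on $\mathcal J'$. Optimality of $\hat{\mathcal F}$ yields
$$
(288s+120)|\mathcal J'|\le(72s+9)|\mathcal J|.
$$
Thus $|\mathcal J'|\le|\mathcal J|/4$, and the bounds on the cell counts give (12).

It follows that $\mathsf P(U_{T+1})\le1/n<1/N$, so $U_{T+1}$ is empty. Hence $R_{T+1}\le CT\sqrt\epsilon$ on all of $\mathcal M$. By (9) and (10),
$$
-\epsilon\le\hat\nu_{ij}-\|\mathbf z_i-\mathbf z_j\|^2\le CT^2\epsilon .
$$

**Rule (d).** Now $\epsilon$ and $\lambda$ are as in rule (d), and $\sigma^2\le Cb$. Let $\mathbf P$ be the orthogonal projection onto the span of $\mathbf x_1,\dots,\mathbf x_n$. With high probability,
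$$
\|\mathbf Z\mathbf P\|\le3\sigma\sqrt n,\qquad \|\mathbf Z\|\le C\sigma\sqrt p,\qquad 
\|\mathbf Z\mathbf Z^\top-\varsigma^2p\mathbf I\|+|\hat\tau-\varsigma^2p|\le C\lambda/L^2. \tag{13}
$$

Take $\mathbf y=\mathbf y_i-\mathbf y_j$. The span of $\mathbf x$, $\mathbf X^\top H_N$ and $\mathbf Z^\top H_N$ has dimension at most $4N+1$ and is independent of $\mathbf z$. With high probability, the projection of $\mathbf z$ onto it has norm at most $C\sigma\sqrt{NL}$. Therefore, for all $w\in H_N$,
$$
\begin{aligned}
|\mathcal E|&\le C\sigma\sqrt{NL}\,\|\tilde{\mathbf x}\|+6\sigma\sqrt n\,\|\tilde{\mathbf x}\|\|w\|+Cb\sqrt{nNL}\,\|w\|+C\lambda L^{-2}\|w\|^2\\
&\le\tfrac12\|\tilde{\mathbf x}\|^2+\tfrac12\lambda\|w\|^2+\epsilon .
\end{aligned}
$$
This gives $\hat\nu_{ij}\ge\|\mathbf z\|^2-\epsilon$. For the reverse bound, it suffices to find $w\in H_N$ with $\|\tilde{\mathbf x}\|^2+\lambda\|w\|^2\le C\epsilon$.

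By (13), every $w$ satisfies
$$
\big|\|\mathbf Y^\top w\|^2-\varsigma^2p\|w\|^2-\|\mathbf X^\top w\|^2\big|\le\tfrac12\|\mathbf X^\top w\|^2+\lambda\|w\|^2. \tag{14}
$$
Replacing each row of $\mathbf X$ by a representative of its cell gives a matrix of rank at most $N$, at squared Frobenius distance at most $CnN^{-2/m}$. The $(2N+1)$-st squared singular value of $\mathbf X$ is therefore at most $CnN^{-1-2/m}\le\lambda$.

By (14), we have $\|\mathbf Y^\top w\|^2\le(\varsigma^2p+\frac52\lambda)\|w\|^2$ on a subspace of $H$ of codimension at most $2N$. By the Courant–Fischer theorem, the same holds on $H\cap H_N^\perp$. Using (14) again,
$$
\|\mathbf X^\top w\|^2\le7\lambda\|w\|^2\qquad\text{for }w\in H\cap H_N^\perp. \tag{15}
$$

Let $S,S'$ be the indices of $I$ in the cells of $t_i,t_j$, and put $w^*=w_S-w_{S'}\in H$. Then $\lambda\|w^*\|^2\le C\epsilon$ and $\|\mathbf x-\mathbf X^\top w^*\|^2\le\epsilon$. By (15), the projection of $w^*$ onto $H_N$ has the required property. This proves Proposition 1. ∎

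**Choice of rule.** For Theorem 1, put $N=\lceil b^{-2m/(m+4)}\rceil$ and use rule (c) if $N\le n/L^2$. In that case $b^{4/(m+4)}\le\sigma^2\sqrt p$. Otherwise $\sigma^2\sqrt p=b\sqrt n\le2Lb^{4/(m+4)}$, and we use whichever of (a) and (b) has the smaller bound.

For Theorem 2, put $N=\lceil b^{-m/(m+2)}\rceil$ and use rule (d) if $N\le\sqrt n$. In that case $b^{2/(m+2)}\le\sigma^2\sqrt p$. Otherwise $\sigma^2\sqrt p\le2b^{2/(m+2)}$, and we again use (a) or (b).

Let $\Delta$ be the relevant square bracket in (3). In every case, Proposition 1 and (7) give
$$
|\hat d_{ij}-d^*_{ij}|\le L^C\Delta+2\sigma\sqrt{Ld^*_{ij}}.
$$
Also $d^*_{ij}\le\operatorname{diam}(\mathcal M)^2$. By (5) and Hoeffding's inequality for U-statistics, $h(d^*)\ge h_0$ with high probability. Lemma 2 gives the matrix bounds. The risk bounds follow from (6), since $\mathcal L$ is bounded. ∎

### B.2 A Family of Difficult Embeddings

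**A weighted simplex.** Choose $J\ge\max\{k,2\}$ and distinct positive weights $\pi_1,\dots,\pi_J$ with sum one and $\sum_a\pi_a^2<\frac14\min\{\omega,1-\omega\}$. Consider the positive definite matrix
$$
\mathbf A=(g(0)-g(1))\operatorname{diag}(\pi)+g(1)\sqrt\pi\sqrt\pi^{\top}.
$$
No eigenvector is orthogonal to $\sqrt\pi$. Such a vector would be an eigenvector of $\operatorname{diag}(\pi)$, hence a coordinate vector, which is impossible. In particular, all eigenvalues are simple.

Let $\gamma$ be the $k$-th eigenvalue and $(\sqrt{\pi_a}\phi_a)_a$ its unit eigenvector. Put $\bar\phi=\sum_a\pi_a\phi_a\ne0$. The eigenvalue equation reads
$$
\pi_a\phi_a\,\{\gamma/\pi_a-g(0)+g(1)\}=g(1)\bar\phi,
$$
so the numbers $\pi_a\phi_a$ are nonzero and distinct. Put $\kappa'=-g'(1)$ if $\xi=1$, and $\kappa'=0$ otherwise. After relabeling the weights, we may assume
$$
\beta:=(\kappa-\kappa')\pi_1\phi_1+\kappa'\bar\phi\ne0 .
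$$

Let $\zeta>0$ be a small constant, fixed below. Choose disjoint closed sets $A_1,\dots,A_J,Q\subset\mathcal M$ with $|\mathsf P(A_a)-\pi_a|\le\zeta$. We take $Q$ to be a cube in a chart in which $\mathsf P$ is Lebesgue measure. Such a chart is obtained by integrating the density along one coordinate.

Choose smooth $\varphi_a:\mathcal M\to[0,1]$ with disjoint supports, such that $\varphi_a=1$ on $A_a$ and also $\varphi_1=1$ on $Q$. With $\mathbf e_a$ the coordinate vectors, set
$$
F_0=\frac{\ell}{\sqrt2}\sum_{a=1}^J\varphi_a\mathbf e_a,\qquad \mathbf o=\frac{\ell}{\sqrt2}\mathbf e_1.
$$
Here the constant $\ell>0$ is small enough that $F_0$ is $\frac14$-Lipschitz. We require $h_0\le\ell^2/4$.

**Lemma 3.** *Let $F$ be smooth, with Lipschitz constant less than one and $\|F-F_0\|_\infty\le\ell/8$. For every estimator and every $\varsigma\in[\sigma/2,\sigma]$, the expected loss with $F$ in place of $\iota$ is at most $\mathcal R(\hat{\mathbf v})$.*

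*Proof.* Fix $n$ and approximate $F$ uniformly by isometric embeddings. Eventually they keep different $A_a$ at distance at least $\ell/2$, so they satisfy (5) when $\zeta$ is small. The joint densities of $(t_i,\mathbf y_i)_{i\le n}$ converge pointwise. For a fixed value of $\hat{\mathbf v}$, the loss is continuous in $\mathbf X$ wherever $h(d^*)>0$ and $\mathsf r_k>0$, and it is zero elsewhere. It is thus lower semicontinuous, and Fatou's lemma applies. ∎

**The spectrum near $F_0$.** Let $F=F_0+E$ with $\|E\|_\infty\to0$. Let $\mathcal G$ be the event that each $A_a$ has empirical mass within $2\zeta$ of $\pi_a$. Then $\mathbb P(\mathcal G^c)\le e^{-cn}$.

On $\mathcal G$, a fraction greater than $\max\{\omega,1-\omega\}$ of all pairs join two different $A_a$. Hence $h(d^*)=\ell^2+o(1)$, and $h(d^*)=\ell^2$ if $E$ is supported in $Q$.

In the estimates that follow, the constants in $O(\sqrt\zeta)$ and $O(1)$ do not depend on $\zeta$ or $\ell$. Let $\mathbf K^\circ$ have entry $g(0)$ for two points in the same $A_a$, entry $g(1)$ for points in different $A_a$, and zero otherwise. On $\mathcal G$ we have $n^{-1}\|\mathbf K^*-\mathbf K^\circ\|_F=O(\sqrt\zeta)$. In the basis of normalized block indicators, $n^{-1}\mathbf K^\circ$ is $\mathbf A$ with empirical weights in place of $\pi$. The inequalities of Weyl and Davis–Kahan give
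$$
\mu_k=\gamma+O(\sqrt\zeta),\qquad \mathsf r_k\ge c,\qquad \|\mathbf v_k-\mathbf v^\circ\|=O(\sqrt\zeta) \tag{16}
$$
for a suitable sign. Here $v^\circ(j)=\phi_a/\sqrt n$ for $t_j\in A_a$, and $v^\circ(j)=0$ otherwise.

Suppose that $\Psi_j=O(1)$ for all $j$, and that $\Psi_j=\Psi^{(a)}+o(1)$ uniformly for $t_j\in A_a$, with at most one exception. Then (16) and the Cauchy–Schwarz inequality give
$$
n^{-1/2}\sum_j\Psi_jv_k(j)=\sum_a\pi_a\phi_a\Psi^{(a)}+O(\sqrt\zeta). \tag{17}
$$

**Attaching segments.** Fix a smooth $\chi:[0,1]^m\to[-1,1]$ that is supported in the interior and is odd under reflection in the first coordinate. Choose it so that $\{\chi=0\}$ and $\{|\chi|=1\}$ each have volume at least $1/4$.

Given $N$, place disjoint translates $Q_1,\dots,Q_{2N}$ of a cube of side $\asymp N^{-1/m}$ inside $Q$. Let $\chi_l$ be the rescaled copy of $\chi$ on $Q_l$. We use two perturbations, each with a separation scale $\mathsf s$:
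$$
E=\sqrt\delta\sum_{l=1}^N\chi_l\mathbf u_l,\qquad \mathsf s=\delta^\xi; \tag{18}
$$
$$
E=\sigma\chi_1\mathbf e_2,\qquad \mathsf s=\sigma. \tag{19}
$$
In (18), the $\mathbf u_l$ are unit vectors in the last $p_0=p-J$ coordinates, $\delta\to0$, and $\delta\le c_0N^{-2/m}$. For small $c_0$, Lemma 3 applies to $F_0+E$. We use (19) only for $N=1$ and $\xi>1/2$, and Lemma 3 applies there too.

Call an index $i$ *flat* if $t_i\in Q$ and $E(t_i)=0$. Call it a *tip* if $|\chi_l(t_i)|=1$ for some $l\le N$.

**Lemma 4.** *In (18) and (19), there is a polynomial-time rule, using only $\hat{\mathbf v}$, $\mathsf s$ and $\{j:t_j\in A_1\}$, that labels each index "flat" or "tip". The expected number of flat or tip indices that it mislabels is at most $Cn\mathcal R(\hat{\mathbf v})/\mathsf s+o(1)$.*

*Proof.* Work on $\mathcal G$. Indices in $A_1$ and flat indices all have $\mathbf x_i=\mathbf o$. Since $\mu_k>0$, they share one value $\Phi$ of $\sqrt n\,v_k(i)$. If $i$ is a tip and $t_{i_0}\in A_1$, then
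$$
\mu_k\{\sqrt n\,v_k(i)-\Phi\}=n^{-1/2}\sum_j(K^*_{ij}-K^*_{i_0j})v_k(j).
$$

In (18), we have $d^*_{ij}-d^*_{i_0j}=\delta-2\langle E(t_i),E(t_j)\rangle$. This is at most $3\delta$ in absolute value, and it equals $\delta$ when $t_j\notin Q$. So $\Psi_j=(K^*_{ij}-K^*_{i_0j})/(\delta/\ell^2)^\xi$ is bounded. Its limit is $-\kappa$ on $A_1$ and $-\kappa'$ on the other $A_a$. The right side of (17) is $-\beta+O(\sqrt\zeta)$.

In (19), take $\Psi_j=(K^*_{ij}-K^*_{i_0j})/(\sigma/\ell)$. This is bounded because $f$ is locally Lipschitz when $\xi>1/2$. On $A_2$ we have $d^*_{ij}=\ell^2\mp\sqrt2\ell\sigma+\sigma^2$, so the limit is $\mp\sqrt2g'(1)$. On every other $A_a$ the limit is zero. The right side of (17) is $\mp\sqrt2g'(1)\pi_2\phi_2+O(\sqrt\zeta)$.

For small $\zeta$, every tip therefore satisfies $|\sqrt n\,v_k(i)-\Phi|\ge c_1\mathsf s$. Let $\hat\Phi$ be a median of $\sqrt n\,\hat v(j)$ over $t_j\in A_1$. Label $i$ a tip if $|\sqrt n\,\hat v(i)-\hat\Phi|>c_1\mathsf s/2$.

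Choose the sign of $\mathbf v_k$ that is closer to $\hat{\mathbf v}$. At most $Cn\mathcal L^2/\mathsf s^2$ indices have $\sqrt n|\hat v(i)-v_k(i)|\ge c_1\mathsf s/4$. If their number is less than half the number of points in $A_1$, then $|\hat\Phi-\Phi|<c_1\mathsf s/4$ and all other flat or tip indices are labeled correctly. Otherwise $\mathcal L\ge c\,\mathsf s$. In both cases the number of errors is at most
$$
\min\{n,Cn\mathcal L^2/\mathsf s^2\}\le Cn\mathcal L/\mathsf s.
$$
Take expectations and use Lemma 3. ∎

### B.3 Lower Bound in Theorem 1

It suffices to bound $\mathcal R$ below by each term of (3) separately.

In the first two parts, take $\varsigma=\sigma$. Given $t_i\in Q_l$ with $l\le N$, the index $i$ is flat with probability at least $1/4$ and a tip with probability at least $1/4$. Suppose that, for all such $i$ and $l$, the two conditional laws of $(\mathbf Y,\{j:t_j\in A_1\})$ have total variation distance at most $1-c$. The cubes $Q_1,\dots,Q_N$ have total mass of order one, so any rule then makes at least $cn$ errors on average. Lemma 4 gives $\mathcal R\ge c\,\mathsf s$.

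**The terms $\sigma$ and $\sigma^{2\xi}$.** Take $N=1$, and use either (18) with $\delta=\sigma^2$ or (19). The two conditional laws differ only in the mean of $\mathbf y_i$, which moves by a vector of length $\sigma$. Their total variation distance is less than $1/2$. Thus $\mathcal R\ge c\sigma^{2\xi}$, and $\mathcal R\ge c\sigma$ if $\xi>1/2$. For $\xi\le1/2$, the first bound implies the second.

**The nonparametric term.** In (18), take the $\mathbf u_l$ independent and uniform on the sphere, and put
$$
N=\lceil b^{-2m/(m+4)}\rceil,\qquad \delta=c_2\min\{\sigma^2\sqrt p,\;b^{4/(m+4)}\}.
$$
For small $c_2$, we have $\delta\le c_0N^{-2/m}$ and $(1+2n/N)\delta^2\le\sigma^4p_0/10$.

Condition on $t_i\in Q_l$. Reveal all $t_j$ lying outside $Q_l$, and all $\mathbf u_{l'}$ with $l'\ne l$. By Markov's inequality, with probability at least $1/2$ the number $n_l$ of indices in $Q_l$ is at most $1+2n/N$.

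The corresponding rows are $\mathbf o+\sqrt\delta\,a_j\mathbf u_l+\mathbf z_j$. Whether $i$ is conditioned to be flat or a tip, the $a_j$ are independent, symmetric and bounded by one. Compare either law with the law of the rows $\mathbf o+\mathbf z_j$. With primes denoting independent copies, the usual second-moment formula for the $\chi^2$-divergence gives
$$
\begin{aligned}
1+\chi^2&=\mathbb E\exp\Big(\frac{\delta\langle a,a'\rangle\langle\mathbf u_l,\mathbf u_l'\rangle}{\sigma^2}\Big)
\le\mathbb E\exp\Big(\frac{n_l\delta^2\langle\mathbf u_l,\mathbf u_l'\rangle^2}{2\sigma^4}\Big)\\
&\le\Big(1-\frac{n_l\delta^2}{\sigma^4p_0}\Big)^{-1/2}\le(0.9)^{-1/2}.
\end{aligned}
$$
The second inequality holds because the even moments of $\langle\mathbf u_l,\mathbf u'_l\rangle$ are at most those of $\mathcal N(0,1/p_0)$.

Each law is thus within $1/8$ in total variation of the same reference law. Averaging over the revealed variables, the flat and tip laws are within $5/8$ of each other. Hence $\mathcal R\ge c\delta^\xi$.

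**The term due to the unknown noise level.** Put $\delta=c_3\min\{\sigma^2p,n^{-4/m}\}$. All our parameters have the order of powers of $n$. By the first part, we may therefore assume
$$
\delta^\xi\ge n^{c}(\sigma+\sigma^{2\xi}). \tag{20}
$$

Let $\rho=c_4n^{-2/m}$. Normalizing bump functions around a maximal $\rho$-separated set gives smooth functions $\vartheta_l$ with $\sum_l\vartheta_l^2=1$. They are supported in balls of radius $2\rho$, have bounded overlap, and have gradients at most $C/\rho$. Set
$$
E=\sqrt{\delta/p}\,\sum_l\vartheta_l\mathbf a_l,\qquad \mathbf a_l\stackrel{\rm iid}{\sim}\mathcal N(0,\mathbf I_p),\qquad \varsigma^2=\sigma^2-\delta/p .
$$
Choose $c_4$ so that the event $\mathcal S$, that all $t_i$ are more than $4\rho$ apart, has probability at least $1-Cn^2\rho^m\ge3/4$. Then choose $c_3$ small. We get $\varsigma\ge\sigma/2$. With high probability $\max_l\|\mathbf a_l\|\le2\sqrt p$, in which case $E$ is $\frac12$-Lipschitz, $\|E\|_\infty\le C\sqrt\delta$, and Lemma 3 applies.

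Given any $(t_i)$ in $\mathcal S$, the vectors $E(t_i)$ are independent $\mathcal N(0,\delta\mathbf I_p/p)$. The data then have exactly the same conditional law as under $(F_0,\sigma)$. Let $\mathbf K^0,\mathbf v^0$ and $\mathbf K^1,\mathbf v^1$ be the kernel matrices and $k$-th eigenvectors for $F_0$ and $F_0+E$. By (16) and the triangle inequality, it suffices to show that $\min_\pm\|\mathbf v^0\pm\mathbf v^1\|\ge c\delta^\xi$ on a subset of $\mathcal S\cap\mathcal G$ of probability at least $1/2$.

On $\mathcal S$, with high probability, the two arrays of squared distances satisfy
$$
|d^1_{ij}-d^0_{ij}-2\delta|\le o(\delta)+C\sigma\sqrt{Ld^0_{ij}}\qquad(i\ne j).
$$
On $\mathcal G$, Lemma 2 and (20) then give
$$
K^1_{ij}=g\Big(\frac{d^0_{ij}+2\delta}{\ell^2+2\delta}\Big)+o(\delta^\xi)\qquad(i\neq j).
$$
Put $\mathbf w=(2\delta/\ell^2)^{-\xi}n^{-1}(\mathbf K^1-\mathbf K^0)\mathbf v^0$. For $t_i\in A_a$, apply (17) with limit $-\kappa$ on $A_a$ and zero on the other sets. Since $\mathbf v^0$ is constant on $A_a$, we obtain from (17) and (16) that
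$$
\sqrt n\,w(i)=-\kappa\pi_a\phi_a+O(\sqrt\zeta),\qquad \sqrt n\,v^0(i)=\phi_a+O(\sqrt\zeta).
$$
We have $\pi_1\ne\pi_2$ and $\phi_1\phi_2\ne0$. So for small $\zeta$, the vector $\mathbf w$ is at distance at least $c$ from $\mathbb R\mathbf v^0$. This is the last requirement on $\zeta$.

Let $\mu^1$ be the eigenvalue of $n^{-1}\mathbf K^1$ belonging to $\mathbf v^1$. Since $\mathbf K^0\mathbf v^0\in\mathbb R\mathbf v^0$,
$$
c\delta^\xi\le\|(n^{-1}\mathbf K^1-\mu^1\mathbf I)\mathbf v^0\|\le2g(0)\min_\pm\|\mathbf v^0\pm\mathbf v^1\|.
$$
This completes the proof of Theorem 1. ∎

### B.4 Reduction from Planted Clique: Proof of Theorem 3

Put $\Delta=\min\{\sigma^2\sqrt p,b^{2/(m+2)}\}$. We have $\psi^{\rm poly}\le\psi^{\rm stat}+\Delta^\xi$. The hypothesis and Theorem 1 give $\psi^{\rm stat}\le Cn^{-\upsilon}\psi^{\rm poly}$. Hence the given estimator satisfies
$$
\mathcal R(\hat{\mathbf v})\le Cn^{-\upsilon}\Delta^\xi. \tag{21}
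$$

Let $N$ be the largest power of two not exceeding $\min\{\sqrt n,b^{-m/(m+2)}\}$. Then $Nb\asymp\Delta$ and $Nb\le N^{-2/m}$. Fix $\upsilon_0>0$ so small that $10\upsilon_0<\upsilon$ and $N\ge n^{10\upsilon_0}$ for large $n$. Choose a power of two $G\asymp n^{1/2+\upsilon_0}$, and set
$$
k_0=\lceil n/G\rceil,\quad n_0=k_0G,\quad p_0=p-J,\quad k_1=\lceil n^{-\upsilon_0}\sqrt{p_0}\rceil,\quad B=G/N .
$$
These parameters fall under the conjecture. We construct a test for them. Steps 1 and 2 use rejection kernels, rotations and Gaussian cloning from [16, 3, 2].

**Step 1: Gaussian rows.** Let $P_1$ be $\mathcal N(1/\log n,1)$ conditioned to lie below $(\log n)/4$. Its density relative to $\mathcal N(0,1)$ is at most $3/2$, so $P_0=2\mathcal N(0,1)-P_1$ is a probability law. Both laws can be sampled by rejection, with failure probability $e^{-cL}$ after $\lceil L\rceil$ trials.

Replace each bit $x$ by a draw from $P_x$. A fair bit becomes standard normal. A planted entry becomes $\mathcal N(1/\log n,1)$, up to total variation $e^{-cL}$.

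Split each group of $G$ rows into $N$ blocks of $B$ rows, and multiply each block by a normalized Hadamard matrix. Multiply the whole matrix on the right by a Haar orthogonal matrix. Up to total variation $o(1)$, row $r$ is now
$$
(\log n)^{-1}\sqrt{k_1/B}\;s_r\mathbf u+\mathcal N(0,\mathbf I_{p_0}),\qquad s_r\in\{0,\pm1\}.
$$
Here $\mathbf u$ is uniform on the sphere, and $\mathbf u$, $(s_r)$ and the noise rows are independent. Under $\mathsf H_0$ all $s_r$ vanish. Under $\mathsf H_1$ exactly $n_0/N$ are nonzero, because each group contains exactly one planted row.

**Step 2: independent samples.** Stack each row with $2\lceil L\rceil-1$ fresh Gaussian rows. Apply an orthogonal matrix with constant first column, and multiply by $\sigma$. This gives $2\lceil L\rceil$ conditionally independent copies with law $\mathcal N(\sqrt\delta s_r\mathbf u,\sigma^2\mathbf I_{p_0})$, where
$$
\delta=\frac{\sigma^2k_1}{2\lceil L\rceil LB}\asymp n^{-2\upsilon_0}L^{-2}Nb. \tag{22}
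$$
In particular, $\delta\to0$ and $\delta\le c_0N^{-2/m}$.

Draw $r_1,\dots,r_n$ independently and uniformly from $[n_0]$. Give index $i$ two unused copies $\mathbf W_i,\mathbf W_i'$ of row $r_i$. Since $n_0\ge n$, with high probability no row is drawn more than $L$ times. We may therefore analyze the experiment with exact Gaussians and an unlimited supply of copies.

**Step 3: manifold data.** Draw independent uniform $\mathbf u_1,\dots,\mathbf u_{N-1}$ and i.i.d. points $t_i\sim\mathsf P$. Put
$$
Q'=Q_N\cup\dots\cup Q_{2N-1},\qquad S=\{i:t_i\in Q'\}.
$$
For $i\notin S$, generate $\mathbf y_i$ from the model $F_0+E$ of (18) with noise level $\sigma$. This does not require $\mathbf u_N$.

For $i\in S$, let $a_i$ be the value of $\chi$ at a fresh uniform point. Take the first $J$ coordinates of $\mathbf y_i-\mathbf o$ to be fresh $\mathcal N(0,\sigma^2)$ noise, and the remaining coordinates to be
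$$
a_i\mathbf W_i+\sqrt{1-a_i^2}\;\mathcal N(0,\sigma^2\mathbf I_{p_0}).
$$

Under $\mathsf H_1$, conditionally on $(s_r)$ and $\mathbf u$, the products $a_is_{r_i}$ are independent. The law of $a_i$ is symmetric, and $s_{r_i}\ne0$ with probability $1/N$. So each product has the law of $\chi_N(t)$ given $t\in Q'$.

For the analysis only, we may thus redraw $t_i\in Q'$ for $i\in S$ so that $\chi_N(t_i)=a_is_{r_i}$. The result is an exact sample from model (18), with $\mathbf u_N=\mathbf u$. The set $\{j:t_j\in A_1\}$ is unchanged and known.

**Step 4: screening.** Run the estimator and the rule of Lemma 4. Let $\hat S$ consist of the indices $i\in S$ that have $|a_i|=1$ and are labeled tips. An index of $S$ with $|a_i|=1$ is a tip if $s_{r_i}\ne0$, and is flat otherwise.

Under $\mathsf H_1$, Lemma 4 with (21) and (22) bounds the expected number of errors by $n^{1-7\upsilon_0}$. Permuting $Q_1,\dots,Q_N$ by translations, together with their directions $\mathbf u_l$, preserves the joint law and leaves the inputs of the rule unchanged. Hence the expected number of mislabeled tips in $Q_N$ is at most $n^{1-7\upsilon_0}/N$.

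The number of tips in $Q_N$ is binomial with mean $\asymp n/N$, where $\sqrt n\le n/N\le n^{1-10\upsilon_0}$. By binomial concentration and Markov's inequality, with probability tending to one,
$$
|\hat S|\le n_1:=n^{1-6\upsilon_0},\qquad n_2:=\#\{i\in\hat S:s_{r_i}\ne0\}\ge cn/N. \tag{23}
$$

**Step 5: the test.** Let $\mathbf W'$ have rows $\mathbf W'_i$ for $i\in\hat S$. Declare $\mathsf H_1$ if and only if
$$
|\hat S|\le n_1\quad\text{and}\quad\|\mathbf W'\|>\sigma(\sqrt{p_0}+2\sqrt{n_1}).
$$
The noise in the $\mathbf W'_i$ is independent of $\hat S$, $(s_{r_i})$ and $\mathbf u$. Under $\mathsf H_0$, the error probability is therefore at most $e^{-n_1/2}$.

Under $\mathsf H_1$, suppose (23) holds. Apply $\mathbf W'^\top$ to the unit vector $(s_{r_i}/\sqrt{n_2})_{i\in\hat S}$. The result has law $\mathcal N(\sqrt{\delta n_2}\,\mathbf u,\sigma^2\mathbf I_{p_0})$. With high probability,
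$$
\|\mathbf W'\|^2-\sigma^2p_0\ge\tfrac12\delta n_2-C\sigma^2\sqrt{pL}\ge c\,n^{-2\upsilon_0}L^{-2}\sigma^2\sqrt{np}.
$$
Since $p\gtrsim n$, the squared threshold exceeds $\sigma^2p_0$ by at most $Cn^{-3\upsilon_0}\sigma^2\sqrt{np}$, which is of smaller order. Both error probabilities tend to zero, and every step takes polynomial time. ∎

## Appendix C. Some Further Discussions

The difficult embeddings nearly intersect themselves, as the model of [4] permits. Under a fixed lower bound on the reach, our upper bounds remain valid, but our lower bounds do not apply. The optimal rates for that smaller class are not determined here.

Theorems 1 and 2 are unconditional, whereas the optimality of $\psi^{\rm poly}$ rests on the stated conjecture. For $p\ll n$, Theorem 1 gives the minimax rate, and we leave the polynomial-time rate open. Algorithm 1 also uses $m$ and the order of $\sigma$. Adaptation to these parameters and the exact logarithmic factors remain to be studied.
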